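\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\bff}{\mathbf{f}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\into}{\mathrel{{*}\!{\to}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\es}{\emptyset}
\newcommand{\ul}[1]{\underline{#1}}

\title{Identifying Four-Variable Causal Models without Computer Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'{\i}a-Puente, Spielvogel and Sullivant used Gr\"obner bases to sort the $4096$ linear structural equation models on four ordered variables into $1246$ generically identifiable models, $6$ algebraically $2$-identified models, and $2844$ nonidentifiable models. We prove this classification by hand, using linear algebra in dimension at most three. Their theorem also counts the models identified by the single-door criterion and by instrumental variables. Under the standard definitions these two counts are incorrect, and we prove corrected versions, again by hand.
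\end{abstract}

\section{INTRODUCTION}

Consider a system of linear structural equations with correlated errors, encoded by a mixed graph. The model is generically identifiable if, for almost all parameter values, the covariance matrix of the observed variables determines the parameters. \citet[Theorem 9]{GSS10} settled this question for every graph on four ordered vertices. Their theorem has three parts:
\begin{itemize}
\item[(i)] the $4096$ graphs split into $1246$ generically identifiable graphs, $6$ algebraically $2$-identified graphs, and $2844$ graphs that are not generically identifiable;
\item[(ii)] the single-door criterion and instrumental variables account for $1093$ of the $1246$;
\item[(iii)] the single-door criterion alone accounts for all $729$ bow-free graphs.
\end{itemize}
The proof runs a Gr\"obner basis computation for each parameter of each graph. One of these computations lasted over $75$ days.

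The simplest route to (i) that we know in the literature uses the half-trek criteria of \citet{FDD12}, one for identifiability and one for nonidentifiability. A computer enumeration shows that they decide all acyclic graphs on four vertices except four isomorphism types \citep[see also][]{OM17}. The exceptions were handled by computer algebra, and are now also covered by the criterion of \citet{Zander26} for tree-shaped models. This route needs both half-trek theorems and a machine to run through the graphs. Other related work includes the procedure of \citet{Tian09}, which is complete for a restricted class of graphs, and the faster symbolic algorithm of \citet{HMS26}.

We give a self-contained proof of (i) that uses neither trek systems nor a computer. If the first three vertices form an identifiable model, the fourth is governed by the zeros of one $3\times3$ matrix and of its inverse. Counting these zeros gives $1129$ identifiable graphs. Otherwise at most three equations are left to examine, and these give $74+32+11$ more identifiable graphs and the six exceptions.

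The basic tools are known. Eliminating the error covariances and examining the Jacobian of the remaining equations is the method of \citet{FDD12}. Adding one vertex at a time under a rank condition is the method of \citet{DFS11}. Expanding about the true parameter, and the passage to reciprocals in Example \ref{ex:six}, appear for trees in \citep{Zander26}. What is new here is the case division and the count, which replace the computation.

Parts (ii) and (iii) need correction. The bow-free graph
$$1\to2\to3\to4,\qquad 1\to4,\qquad 2\bi4$$
is a counterexample to (iii). After deleting $1\to4$, any set that blocks the path $1\to2\to3\to4$ opens the path $1\to2\bi4$. This is the familiar inducing path of \citet{VP90}. We show that the correct number in (iii) is $715$. For (ii), \citet{GSS10} do not specify a version of the instrumental variable criterion. With the standard conditional version, which includes the unconditional one, we show that the number is $1078$. So neither version yields $1093$.

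Section 2 fixes notation and Section 3 sets up the equations. Sections 4.1 and 4.2 prove (i). Section 4.3, which is not needed for (i), proves the corrected forms of (ii) and (iii).

\section{GAUSSIAN STRUCTURAL EQUATION MODELS}

A \emph{graph} $G$ has vertices $1,\ldots,m$, directed edges $u\to v$ with $u<v$, and bidirected edges $u\bi v$. Vertices joined by a bidirected edge are \emph{siblings}. A pair carrying both kinds of edge is a \emph{bow}. Every vertex counts as its own ancestor and descendant. We write $u\into v$ for ``$u\to v$ or $u\bi v$''. Let $P_v$ be the set of parents of $v$, and split $\{1,\ldots,v-1\}$ into the set $S_v$ of siblings of $v$ and the set $N_v$ of nonsiblings.

The parameter space $\Theta$ consists of the pairs $\theta=(\Lambda,\Omega)$, where $\Lambda=(\lambda_{uv})$ is supported on the directed edges, and $\Omega=(\omega_{uv})$ is positive definite with off-diagonal part supported on the bidirected edges. The equations
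$$X_v=\sum_{p\in P_v}\lambda_{pv}X_p+\eps_v,\qquad \eps\sim\mathcal N(0,\Omega),$$
give $X$ the covariance matrix $\Sigma=\bff(\theta)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$.

Throughout, $\theta$ is \emph{generic}, meaning that it avoids a proper algebraic subset of $\Theta$. In particular, an expression in $\theta$ is called zero only when it vanishes identically. We drop the word ``generically'' and call $G$ \emph{identifiable} if the fiber $\bff^{-1}(\bff(\theta))$ is the single point $\theta$. We call $G$ \emph{algebraically $2$-identified} if every entry of $\theta$ has degree at most two over the field generated by the entries of $\Sigma$, and some entry has degree two.

We regard the random variables as vectors, with covariance as the inner product. Both $(X_v)$ and $(\eps_v)$ are bases of their span. The \emph{support} of a vector is the set of its nonzero coordinates in the basis $(\eps_v)$. The two bases are paired by the invertible matrix
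$$M=\big(\ip{\eps_u}{X_p}\big)_{u,p}=\Omega(I-\Lambda)^{-1}.$$

\begin{prop}\label{prop:zeros}
The entry $M_{up}$ is nonzero if and only if $p$ is a descendant of $u$ or of a sibling of $u$. For $m=3$, the minor of $M$ omitting row $s$ and column $r$ is nonzero if and only if $r$ or a child of $r$ lies in the bidirected component of $s$.
\end{prop}

\begin{proof}
We have $M=\Omega(I+\Lambda+\Lambda^2+\cdots)$, and no terms cancel. This gives the first claim. The minor is a nonzero multiple of
$$(M^{-1})_{rs}=(\Omega^{-1})_{rs}-\sum_{c:\,r\to c}\lambda_{rc}(\Omega^{-1})_{cs},$$
which vanishes only if every term does. The diagonal of $\Omega^{-1}$ is positive. For distinct $i,j,k$, the entry $(\Omega^{-1})_{ij}=(\omega_{ik}\omega_{kj}-\omega_{ij}\omega_{kk})/\det\Omega$ is nonzero exactly when a bidirected path joins $i$ to $j$.
\end{proof}

\section{LINEAR ALGEBRA FOR PARAMETER IDENTIFICATION}

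Changing the coefficients of the equation for $X_v$ moves $\eps_v$ by a vector in $U_v=\operatorname{span}(X_p:p\in P_v)$. So we take unknown vectors $\delta_v\in U_v$, noting that $\delta_1=0$. For each pair $u<v$ of nonsiblings, \emph{equation $uv$} is
\begin{equation}\label{eq:fiber}
\ip{\eps_u}{\delta_v}+\ip{\delta_u}{\eps_v}+\ip{\delta_u}{\delta_v}=0.
\end{equation}
The \emph{linearized system} omits the last term of every equation. We call $G$ \emph{singular} if the linearized system has a nonzero solution.

\begin{prop}\label{prop:fiber}
The solutions of \eqref{eq:fiber} are in bijection with the fiber through $\theta$, and $\delta=0$ corresponds to $\theta$. If $G$ is singular, then generic fibers are infinite and $\bff$ is not injective on any nonempty open set.
\end{prop}

\begin{proof}
The formula $\delta_v=\sum_p(\lambda_{pv}-\lambda'_{pv})X_p$ matches the tuples $\delta$ with the matrices $\Lambda'$ supported on the directed edges. The only matrix that produces $\Sigma$ together with $\Lambda'$ is $\Omega'=(I-\Lambda')^T\Sigma(I-\Lambda')$. This is the Gram matrix of the basis $(\eps_v+\delta_v)$, so it is positive definite. It has the required zeros exactly when \eqref{eq:fiber} holds.

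Now let $\delta\ne0$ solve the linearized system. The pairs $(\Lambda',\Omega')$ attached to the multiples of $\delta$ form a curve along which $\Sigma$ is constant. Its velocity at $\theta$ is nonzero, and the linearized equations say that this velocity is tangent to $\Theta$. So the differential of $\bff$ has a kernel. The constant rank theorem, applied on the dense open set where the rank is maximal, gives the claim.
\end{proof}

Let $K_v=\{\delta\in U_v:\delta\perp\eps_u\text{ for all }u\in N_v\}$. Thus $K_v=0$ if and only if the submatrix $M_{N_v,P_v}$ has full column rank.

\begin{prop}\label{prop:last}
If $K_m\neq0$, then $G$ is singular. If $K_m=0$ and $G-m$ is identifiable, then $G$ is identifiable.
\end{prop}

\begin{proof}
The equations not involving $m$ are those of $G-m$. When $\delta_1=\cdots=\delta_{m-1}=0$, the other equations say that $\delta_m\in K_m$, both in \eqref{eq:fiber} and in its linearization.
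\end{proof}

On four vertices, the quadratic term in \eqref{eq:fiber} will matter in only one family of graphs. The first member of this family was found by \citet{Brito04}.

\begin{ex}\label{ex:six}
Let the bidirected edges be $1\bi2$, $1\bi3$, $1\bi4$, and let each $v\in\{2,3,4\}$ have exactly one parent $p(v)$. There are $1\cdot2\cdot3=6$ such graphs. We show that they are algebraically $2$-identified, with two points in the generic fiber.

Put $\delta_v=t_vX_{p(v)}$. The equations are
$$M_{u,p(v)}\,t_v+M_{v,p(u)}\,t_u+\sigma_{p(u)p(v)}\,t_ut_v=0,\qquad 2\le u<v\le4.$$
Every vertex descends from $1$, so $M$ has no zero entry. Hence if one $t_v$ vanishes, all do. The other solutions correspond, through $x_v=1/t_v$, to the solutions without zero coordinates of the linear system
$$M_{u,p(v)}\,x_u+M_{v,p(u)}\,x_v=-\sigma_{p(u)p(v)}.$$
Its determinant and the three numerators in Cramer's rule are polynomials in $\theta$. To see that they are nonzero we may evaluate them anywhere, even outside $\Theta$. Set $\omega_{22}=\omega_{33}=\omega_{44}=0$ and all other free parameters equal to $1$. If $d_v$ is the length of the directed path from $1$ to $p(v)$, the system becomes $x_u+x_v=-(1+d_u+d_v)$. Its unique solution is $x_v=-\frac12-d_v\neq0$.

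So generic fibers have exactly two points, which differ in every direct effect. The same calculation applies to complex parameters. In characteristic zero, the size of a finite generic fiber of a dominant map of irreducible varieties equals the degree of the extension of function fields \citep[Proposition 7.16]{Harris92}. Hence every parameter has degree at most two, and every direct effect has degree two.
\end{ex}

\section{CLASSIFICATION RESULTS}

\subsection{THREE RANDOM VARIABLES}

We first recover the list for three variables in \citep[Theorem 8]{GSS10}.

\begin{thm}\label{thm:three}
The identifiable graphs on three vertices are the $27$ bow-free graphs and the four graphs whose edges are $a\into s\to c$ and $s\bi c$, with $a,s,c$ distinct. One of these four has $a\to s$ and three have $a\bi s$.
\end{thm}

\begin{proof}
Suppose that $\{1,2\}$ is not a bow. By Proposition \ref{prop:last}, $G-3$ is identifiable, and $G$ is identifiable exactly when $K_3=0$. If $P_3\subseteq N_3$, this holds because $M_{P_3,P_3}$ is the identity at $\Lambda=0$, $\Omega=I$. These are the bow-free graphs. Otherwise it requires $P_3=\{s\}$ and $N_3=\{a\}$ with $a\neq s$ and $M_{as}\neq0$, that is, $a\into s$. This gives three graphs.

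Suppose that $\{1,2\}$ is a bow. Then $\delta_2=X_1$, $\delta_3=0$ solves the linearized system unless $S_3=\{1\}$. In that case $23$ is the only equation, so $G$ is singular unless $P_3=\es$. Finally, if $P_3=\es$ and $\delta_2=tX_1$, the equation reads $t\omega_{13}=0$, and $G$ is identifiable.
\end{proof}

\subsection{FOUR RANDOM VARIABLES}

\begin{thm}\label{thm:four}
Exactly $1246$ graphs on four vertices are identifiable. The six graphs of Example \ref{ex:six} are algebraically $2$-identified. The other $2844$ graphs are singular, so their generic fibers are infinite.
\end{thm}

\begin{proof}
Write $H=G-4$, and write $P,S,N$ for $P_4,S_4,N_4$. The graph $G$ is specified by $H$ and the pair $(N,P)$. The leading $3\times3$ block of $M$ is the corresponding matrix of $H$. There are four cases.

\medskip\noindent\textbf{Case 1: $H$ is identifiable.}
By Proposition \ref{prop:last}, $G$ is identifiable if $M_{N,P}$ has full column rank, and singular otherwise. For each of the $31$ graphs $H$ there are $8+21+12+1=42$ pairs with $|N|\ge|P|$. Since the matrix of $H$ is invertible, such a pair can fail in only two ways: $M_{N,P}$ is a zero column, or it is a singular $2\times2$ matrix. We count the failures using Proposition \ref{prop:zeros}.

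In a bow-free $H$, each pair of vertices independently carries no edge, a directed edge, or a bidirected edge. Table \ref{tab:zeros} shows that these graphs contribute $97$ zero columns.

\begin{table}[ht]
\caption{The number of bow-free graphs $H$ with $M_{N,p}=0$.}\label{tab:zeros}
\begin{center}
\begin{tabular}{cclr}
$p$ & $N$ & \textbf{Condition} & \textbf{Graphs}\\ \hline
1 & $\{2\}$ & no $1\bi2$ & 18\\
  & $\{3\}$ & no $1\bi3$ & 18\\
  & $\{2,3\}$ & both conditions & 12\\ \hline
2 & $\{1\}$ & $1,2$ nonadjacent & 9\\
  & $\{3\}$ & no $2\bi3$ and no $3\bi1\to2$ & 16\\
  & $\{1,3\}$ & both conditions & 6\\ \hline
3 & $\{1\}$ & $1,3$ nonadjacent and no $1\into2\to3$ & 7\\
  & $\{2\}$ & $2,3$ nonadjacent and no $2\bi1\to3$ & 8\\
  & $\{1,2\}$ & both conditions & 3
\end{tabular}
\end{center}
\end{table}

A $2\times2$ minor can vanish only if $H$ has at most one bidirected edge. A graph with no bidirected edge and $k$ directed edges has $6-k$ vanishing minors. The eight such graphs contribute $48-12=36$. If $a\bi b$ is the only bidirected edge and $c$ is the third vertex, two minors vanish when $c$ has no child, and one more vanishes for each of $a,b$ that is not a parent of $c$. Summing over the four bow-free graphs for each of $c=1,2,3$ gives $(2+8)+(4+6)+(8+4)=32$.

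Four graphs with a bow remain. The graph $1\to2\to3$, $2\bi3$ has $M_{21}=M_{31}=0$, giving three zero columns, and it has two vanishing minors. In each of the other three graphs the only failure is $M_{ca}=0$. These contribute $5+3=8$. Hence the number of identifiable graphs in this case is
$$31\cdot42-(97+36+32+8)=1129.$$

The next two cases use the following observation.
\begin{itemize}
\item[($*$)] Let $\delta_3$ and $\delta_4$ range over fixed subspaces, subject only to equation $34$ if it is present. If the dimensions add up to at least two, the linearized problem has a nonzero solution. Otherwise one subspace is zero, and equation $34$ coincides with its linearization.
\end{itemize}

\noindent\textbf{Case 2: $H$ is not identifiable and $\{1,2\}$ is not a bow.}
Here $K_3\neq0$. In both \eqref{eq:fiber} and its linearization, the equations other than $34$ say that $\delta_2=0$, that $\delta_3\in K_3$, and that $\delta_4$ lies in
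$$K=\{\delta\in U_4:\delta\perp\eps_u\text{ for all }u\in N\cap\{1,2\}\}.$$
By ($*$), $G$ is singular unless $K=0$, $K_3$ is spanned by one vector $w$, $3\in N$, and $\ip{w}{\eps_4}\ne0$. When these conditions hold, $G$ is identifiable. The last condition says that $S$ meets the support of $w$. So the identifiable graphs are those in which $\dim K_3=1$ and either
\begin{itemize}
\item $S=\{1,2\}$ and $P=\es$; or
\item $S=\{s\}$ with $s$ in the support of $w$, and $P=\es$ or $P=\{p\}$ with $M_{3-s,\,p}\neq0$.
\end{itemize}
Of the $48-30=18$ graphs $H$ in this case, three have $P_3=S_3=\{1,2\}$ and hence $\dim K_3=2$. Table \ref{tab:line} applies the rule to the other $15$ and gives $74$ identifiable graphs.

\begin{table}[ht]
\caption{Case 2. A row with two copies also stands for its image under swapping $1$ and $2$. An entry $p$ means $P=\{p\}$. The underlining is used only in Section 4.3.}\label{tab:line}
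\begin{center}\small
\begin{tabular}{ccccc|lll|r}
\textbf{Edge on} &&& \textbf{Support} && \multicolumn{3}{c|}{\textbf{Choices of $P$}} &\\
$\{1,2\}$ & $P_3$ & $S_3$ & \textbf{of $w$} & \textbf{Copies} & $S=\{1,2\}$ & $S=\{1\}$ & $S=\{2\}$ & \textbf{Total}\\ \hline
none & $\{1\}$ & $\{1,2\}$ & $\{1\}$ & 2 & $\ul\es$ & $\ul\es,\ul2,3$ & & 8\\
none & $\{1\}$ & $\{1\}$ & $\{1\}$ & 2 & $\ul\es$ & $\ul\es,\ul2$ & & 6\\
none & $\{1,2\}$ & $\{1\}$ & $\{1\}$ & 2 & $\ul\es$ & $\ul\es,\ul2,3$ & & 8\\
$1\to2$ & $\{1\}$ & $\{1,2\}$ & $\{1\}$ & 1 & $\ul\es$ & $\ul\es,2,3$ & & 4\\
$1\to2$ & $\{1\}$ & $\{1\}$ & $\{1\}$ & 1 & $\ul\es$ & $\ul\es,2$ & & 3\\
$1\to2$ & $\{2\}$ & $\{1,2\}$ & $\{1,2\}$ & 1 & $\ul\es$ & $\ul\es,2,3$ & $\ul\es,\ul1,2,3$ & 8\\
$1\to2$ & $\{1,2\}$ & $\{1\}$ & $\{1\}$ & 1 & $\es$ & $\es,2,3$ & & 4\\
$1\to2$ & $\{1,2\}$ & $\{2\}$ & $\{2\}$ & 1 & $\es$ & & $\es,1,2,3$ & 5\\
$1\bi2$ & $\{1\}$ & $\{1,2\}$ & $\{1\}$ & 2 & $\ul\es$ & $\ul\es,1,\ul2,3$ & & 10\\
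$1\bi2$ & $\{1,2\}$ & $\{1\}$ & $\{1,2\}$ & 2 & $\es$ & $\es,1,2,3$ & $\ul\es,1,2,3$ & 18
\end{tabular}
\end{center}
\end{table}

In the remaining cases $\{1,2\}$ is a bow, and we write $\delta_2=tX_1$. By Theorem \ref{thm:three}, $H$ is nonidentifiable exactly when $S_3\neq\{1\}$ or $P_3\neq\es$.

\medskip\noindent\textbf{Case 3: $\{1,2\}$ is a bow and $S_3\ne\{1\}$.}
If equation $23$ is present, then so is $13$. Then $X_1$ is orthogonal to both $\eps_3$ and $\delta_3$, and $t$ drops out of $23$. So the equations of $H$, linearized or not, say just that $\delta_3\in K_3$.

The choice $t=1$, $\delta_3=\delta_4=0$ shows that $G$ is singular unless $1\in S$ and $2\in N$, so assume this. The linearized equation $24$ is $t\omega_{14}+\ip{\eps_2}{\delta_4}=0$, which merely determines $t$. When $\delta_4=0$, the full equation $24$ forces $t=0$. By ($*$), $G$ is therefore identifiable in the following three situations and singular otherwise. Note that for $S_3=\{1,2\}$, $\{2\}$, $\es$ there are respectively $1$, $3$, $4$ sets $P_3$ with $K_3=0$.
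\begin{itemize}
\item $K_3=0$ and $P=\es$. The edge $3\bi4$ is optional, so there are $2(1+3+4)=16$ graphs.
\item $K_3=0$, $P=\{p\}$, $3\in N$ and $M_{3p}\neq0$. The three values of $S_3$ allow $3$, $2$, $1$ choices of $p$, so there are $3+6+4=13$ graphs.
\item $K_3$ is spanned by one vector $w\neq0$, $P=\es$, $3\in N$ and $\ip{w}{\eps_4}\neq0$. Here either $S_3=\{1,2\}$ and $w$ is $X_1$ or $X_2$, or $S_3=\{2\}$, $P_3=\{1,2\}$ and $w=\omega_{11}\eps_2-\omega_{12}\eps_1$. Each $w$ has $1$ in its support, so there are $3$ graphs.
\end{itemize}
This case gives $32$ identifiable graphs.

\medskip\noindent\textbf{Case 4: $\{1,2\}$ is a bow, $S_3=\{1\}$ and $P_3\ne\es$.}
There are $1+|N|$ equations in $1+|P_3|+|P|$ scalar unknowns. So $G$ is singular unless $|P_3|+|P|\le|N|$, which we assume. The only equation of $H$ is $23$, namely
$$t\omega_{13}+\ip{\eps_2}{\delta_3}+t\ip{X_1}{\delta_3}=0.$$

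Suppose that $1\in N$, and put $\delta_4=0$ in the linearized system. Equations $14$ and $24$ impose nothing, and $23$ merely determines $t$. So $G$ is singular unless $3\in N$ and no nonzero vector of $U_3$ is orthogonal to $\eps_4$. As $X_1\perp\eps_4$, this requires $P_3=S=\{2\}$, and then $|P|\le1$. In these $4$ graphs, equations $14$, $34$, $23$ successively force $\delta_4=0$, $\delta_3=0$, $t=0$.

Suppose that $1\in S$. There are four possibilities.
\begin{itemize}
\item $N=\{2\}$, $|P_3|=1$, $P=\es$. Equation $24$ gives $t=0$, and then $23$ gives $\delta_3=0$. There are $2$ graphs.
\item $N=\{3\}$, $|P_3|=1$, $P=\es$. Equation $34$ gives $\delta_3=0$, and then $23$ gives $t=0$. There are $2$ graphs.
\item $N=\{2,3\}$, $P=\es$. Equation $24$ gives $t=0$, equation $34$ makes $\delta_3$ a multiple of $\eps_2$, and then $23$ gives $\delta_3=0$. There are $3$ graphs.
\item $N=\{2,3\}$, $|P_3|=|P|=1$. These are the six graphs of Example \ref{ex:six}.
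\end{itemize}
This case gives $11$ identifiable graphs.

In all, $1129+74+32+11=1246$ graphs are identifiable, and $4096-1246-6=2844$ are singular.
\end{proof}

\subsection{GRAPHICAL CRITERIA}

A path is \emph{open} given a set $W$ if none of its noncolliders is in $W$ and each of its colliders has a descendant in $W$. The set $W$ \emph{d-separates} two vertices outside $W$ if no open path joins them. Call an edge $x\to y$ \emph{instrumented} if there are a vertex $z\ne y$ and a set $W$ of nondescendants of $y$, with $x,z\notin W$, such that after the edge is deleted $W$ d-separates $z$ from $y$ but not from $x$. Such a $z$ is itself a nondescendant of $y$. The case $z=x$ is the single-door criterion \citep{Pearl00}. The case $z\neq x$ is the conditional instrumental variable criterion \citep{BP02,ZTL15}.

The \emph{residual} $X_{z|W}$ is the component of $X_z$ orthogonal to all $X_w$ with $w\in W$. We use the theorem of \citet{Spirtes98} that $W$ d-separates $z$ from $v$ if and only if $\ip{X_{z|W}}{X_v}$ vanishes identically. Deleting $x\to y$ replaces $X_y$ by $\eps_y+\sum_{q\ne x}\lambda_{qy}X_q$, and the nondescendants of $y$ do not depend on the parameters $\lambda_{qy}$ and $\omega_{uy}$. So $x\to y$ is instrumented exactly when some residual $R$, formed from nondescendants of $y$, satisfies
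\begin{equation}\label{eq:iv}
R\not\perp X_x,\qquad R\perp X_q\text{ for }q\in P_y\setminus\{x\},\qquad\text{the support of $R$ contains no sibling of $y$}.
\end{equation}
We record three consequences of these descriptions.

\begin{itemize}
\item[(R1)] \emph{The error $\eps_u$ is a multiple of a residual if and only if it is orthogonal to $U_u$.} Indeed, $\eps_u$ involves $X_u$ and all its parents, and $\eps_u\not\perp X_u$. So the residual must have $z=u$ and $W\supseteq P_u$. The converse is clear.

\item[(R2)] \emph{If $x\to y$ lies in a bow, then $z$ and $W$ must be nondescendants of $x$.} An open path from $z$ to $x$ avoids $y$, and its extension by $x\bi y$ must be blocked at $x$. So $W$ contains no descendant of $x$. If $z$ were a descendant of $x$, the path $z\leftarrow\cdots\leftarrow x\bi y$ would then be open.

\item[(R3)] \emph{Every directed edge of an identifiable graph on three vertices is instrumented.} If $\{1,2\}$ is a bow, take $R=X_3$. Otherwise $\eps_1$ and $\eps_2$ are residuals, and one of them serves any vertex with a single parent. A vertex with two parents has no siblings, so we can take the residual of each parent on the other.
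\end{itemize}

\begin{prop}\label{prop:iv}
Let $G$ be an identifiable graph on four vertices, and let $y$ be a childless vertex such that $H=G-y$ is identifiable. Let $P$, $S$, $N$ be the parents, siblings and nonsiblings of $y$ in $H$. Some edge into $y$ is not instrumented if and only if one of the following holds:
\begin{itemize}
\item[(a)] $P=\{p\}$, and no $\eps_u$ with $u\in N$ and $M_{up}\ne0$ is a residual;
\item[(b)] $|P|=2$, $S=\{s\}\subseteq P$, and in $H$ the vertex $s$ is childless and cannot be d-separated from either other vertex;
\item[(c)] $|P|=2$, $S=\{s\}$, and $H$ contains $a\into s\to c$ with $a\neq c$.
\end{itemize}
For $y=4$, these conditions describe $12$, $56$ and $40$ graphs respectively.
\end{prop}

\begin{proof}
Relabel so that $y=4$. By Proposition \ref{prop:last}, $M_{N,P}$ has full column rank. The last condition in \eqref{eq:iv} says that $R$ lies in $E=\operatorname{span}(\eps_u:u\in N)$.

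\emph{One parent.} If (a) fails, then some $\eps_u$ satisfies \eqref{eq:iv}. By (R1), an error $\eps_u$ of $H$ is a residual unless $u$ is the head of a bow, or $u=3$ and $H$ is the graph $1\to2\to3$, $1\bi3$. In each of the four graphs with a bow, (a) holds exactly when $N=\{u\}$ and $p$ is an end of the bow. In the last graph it holds exactly when $N=\{3\}$, or $N=\{2,3\}$ and $p=1$. This makes $8+3+1=12$ graphs. The edge is not instrumented in any of them: for $N=\{u\}$ the line $E$ contains no residual, and for $N=\{2,3\}$ we apply (R2).

If $S=\es$, the residual of each parent on the other parents satisfies \eqref{eq:iv}. Since $|N|\geq|P|$, it remains to treat $|P|=2$ and $S=\{s\}$. The rank condition now says that no nonzero vector in the plane $E$ is orthogonal to both parents.

\emph{The vertex $s$ is childless in $H$.} Let $N=\{a,b\}$. Then $E$ is spanned by $X_a$ and $X_b$, and the residuals in $E$ are $X_a$, $X_b$, $X_{a|b}$ and $X_{b|a}$. The last two serve for $P=\{a,b\}$. For $P=\{s,a\}$, the residual $X_{b|a}$ serves $s\to y$. The edge $a\to y$ is instrumented exactly when one of the four residuals is orthogonal to $X_s$, that is, when (b) fails. If none of them is, then both $\{s,a\}$ and $\{s,b\}$ satisfy the rank condition.

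In a bow-free $H$, two nonadjacent vertices are joined by at most one path, so they can be d-separated. Thus (b) requires an arrowhead at $s$ from both other vertices. For $s=1,2,3$ this happens in $3$, $6$, $12$ graphs. In the four graphs with a bow no two vertices can be d-separated, and there are $7$ childless vertices in all. So (b) describes $2(21+7)=56$ graphs.

\emph{The vertex $s$ has a child in $H$ and (c) fails.} By Theorem \ref{thm:three}, $s$ has no parent or sibling in $H$. So $E$ is the orthogonal complement of $X_s=\eps_s$ in the span of $X_1,X_2,X_3$, and $P=N$. The residual of each parent on the other two vertices of $H$ satisfies \eqref{eq:iv}.

\emph{Condition (c) holds.} Write $P=\{x,q\}$, with $q=c$ if $c\in P$ and $q=a$ otherwise. Suppose that $X_{z|W}$ serves $x\to y$. It is orthogonal to $X_q$, so $z\ne q$, and adding $q$ to $W$ does not change it. Also $z\ne s$. If $q=c$, then $z=a$ and the path $a\into s\bi y$ is open. If $q=a$, then $x=s$, $z=c$, and the path $c\leftarrow s\bi y$ is open. Both are contradictions.

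The pattern $a\into s\to c$ occurs in $6$, $3$, $3$ bow-free graphs for $(a,s,c)=(1,2,3)$, $(2,1,3)$, $(3,1,2)$, and once in each of the four graphs with a bow. By Proposition \ref{prop:zeros}, the sets $P=\{a,c\}$ and $P=\{s,c\}$ always satisfy the rank condition. The set $P=\{a,s\}$ does so in eight instances: the four with a bow, the three with $s\bi a\bi c$, and the one with $s\bi a\leftarrow c$. So (c) describes $2\cdot16+8=40$ graphs.
\end{proof}

\begin{thm}\label{thm:criteria}
For graphs on four vertices the following hold.
\begin{enumerate}
\item In exactly $1078$ of the $1246$ identifiable graphs, every directed edge satisfies the single-door criterion or has a conditional instrument.
\item All $729$ bow-free graphs are identifiable. In exactly $715$ of them, every directed edge satisfies the single-door criterion.
\end{enumerate}
\end{thm}

\begin{proof}
1. We follow the cases and notation of the proof of Theorem \ref{thm:four}. In Case 1, (R3) and Proposition \ref{prop:iv} leave $1129-(12+56+40)=1021$ graphs.

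In Case 2, suppose that all edges into $3$ are instrumented. By \eqref{eq:iv}, one of the residuals used is not orthogonal to $w$. Its support is then not contained in $N_3$, so it involves $X_4$. Hence we need $3\notin P$. Given this, $G-3$ is identifiable because $K=0$. Its edges are instrumented by (R3), and Proposition \ref{prop:iv} applies with $y=3$. If $|P_3|=1$, the edge into $3$ is instrumented exactly when $\eps_4$ is a residual, that is, when $P$ contains no descendant of $S$. If $P_3=\{1,2\}$, then (b) or (c) holds throughout rows 7, 8 and 10 of Table \ref{tab:line}, except for $S=\{2\}$, $P=\es$ in row 10. Neither holds in row 3. The graphs that remain are underlined in the table. Counting copies, there are $34$.

In Cases 3 and 4, a residual serving $1\to2$ must have in its support a sibling of $1$ that is not a sibling of $2$. By (R2), this vertex is a nondescendant of $1$. It cannot be $3$, since that would mean $S_3=\{1\}$ and $P_3=\es$. So we need $1\in S$, $2\in N$, and one of the following.
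\begin{itemize}
\item $P=\{3\}$ and $P_3=\es$. There are $3$ such identifiable graphs. In each, $X_{4|3}=\eps_4$ serves $1\to2$ and $X_3$ serves $3\to4$.
\item $P=\es$. There are $16+3$ such identifiable graphs in Case 3 and $2+3$ in Case 4. Now $G-3$ is identifiable, so (R3) applies, and so does Proposition \ref{prop:iv} with $y=3$. Condition (a) removes the two graphs of Case 4 with $N=\{2\}$. Conditions (b) and (c) each remove one graph with $P_3=\{1,2\}$, namely those with $S_3=\{2\}$ and $S_3=\{1\}$. This leaves $20$.
\end{itemize}
The total is $1021+34+3+20=1078$.

2. There are $3^6=729$ bow-free graphs. In each of them $P_v\subseteq N_v$ for all $v$, so $K_v=0$ as in the proof of Theorem \ref{thm:three}. Proposition \ref{prop:last} gives identifiability. The single-door criterion fails in two families:
\begin{itemize}
\item the $12$ bow-free graphs with $a\into s\to c$, $P=\{a,c\}$ and $S=\{s\}$, by Proposition \ref{prop:iv}(c);
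\item the $2$ graphs with edges $1\to2\to3\to4$, $1\bi3$, $1\bi4$ and optionally $2\bi4$, where blocking $3\leftarrow2\leftarrow1\bi4$ opens $3\bi1\bi4$.
\end{itemize}
Conversely, suppose that the criterion fails for $x\to y$ in a bow-free graph. Let $W$ consist of the ancestors of $y$ other than $x$ and $y$. Some open path other than this edge joins $x$ to $y$. Every vertex of an open path is an ancestor of an endpoint or of $W$. So the interior vertices lie in $W$ and are colliders, and the path is $x\into s\bi y$ or $x\into a\bi s\bi y$. As there are no bows, $s$ has a child $c\ne y$ that is an ancestor of $y$.

For the shorter path, $c\neq x$, and so $y=4$. If $c\to y$, the graph is in the first family. Otherwise $c\to x$, which forces $x\bi s$, and the graph is in the second family. For the longer path, again $y=4$. Here $c$ must be $x$, and the only possible child of $a$ is $y$, so the graph is in the first family. Hence $729-14=715$ graphs remain.
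\end{proof}

\section{DISCUSSION}

On four vertices, the equations \eqref{eq:fiber} either have a singular linearization or can be solved one linear step at a time, apart from six graphs that become linear after taking reciprocals. This is why the classification can be done by hand. \citet{GSS10} observed that their slowest computations seemed to be the proofs of nonidentifiability. At the level of whole graphs, those cases need only a kernel vector or a count of unknowns.

We have treated the classification of graphs, and have not rederived the accompanying database of individual parameters or the results on vanishing ideals. We have also not examined the software behind the figure $1093$, so we do not know which convention produced it. Theorem \ref{thm:criteria} refers to the definitions stated in Section 4.3.

\begin{thebibliography}{99}

\bibitem[Brito(2004)]{Brito04}
Brito, C. (2004). \emph{Graphical Methods for Identification in Structural Equation Models}. PhD thesis, University of California, Los Angeles.

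\bibitem[Brito and Pearl(2002)]{BP02}
Brito, C. and Pearl, J. (2002). Generalized instrumental variables. In \emph{Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Drton et~al.(2011)]{DFS11}
Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. \emph{Annals of Statistics} 39, 865--886.

\bibitem[Foygel et~al.(2012)]{FDD12}
Foygel, R., Draisma, J. and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. \emph{Annals of Statistics} 40, 1682--1713.

\bibitem[Garc\'{\i}a-Puente et~al.(2010)]{GSS10}
Garc\'{\i}a-Puente, L.~D., Spielvogel, S. and Sullivant, S. (2010). Identifying causal effects with computer algebra. In \emph{Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence}. arXiv:1007.3784.

\bibitem[Harris(1992)]{Harris92}
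Harris, J. (1992). \emph{Algebraic Geometry: A First Course}. Springer.

\bibitem[Hollering et~al.(2026)]{HMS26}
Hollering, B., Misra, P. and Sturma, N. (2026). Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

\bibitem[Pearl(2000)]{Pearl00}
Pearl, J. (2000). \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press.

\bibitem[Spirtes et~al.(1998)]{Spirtes98}
Spirtes, P., Richardson, T., Meek, C., Scheines, R. and Glymour, C. (1998). Using path diagrams as a structural equation modeling tool. \emph{Sociological Methods and Research} 27, 182--225.

\bibitem[Tian(2009)]{Tian09}
Tian, J. (2009). Parameter identification in a class of linear structural equation models. In \emph{Proceedings of the 21st International Joint Conference on Artificial Intelligence}.

\bibitem[van~der Zander(2026)]{Zander26}
van der Zander, B. (2026). Generic identification in tree-shaped structural causal models: a complete graphical criterion. arXiv:2612.49087.

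\bibitem[van~der Zander et~al.(2015)]{ZTL15}
van der Zander, B., Textor, J. and Li\'skiewicz, M. (2015). Efficiently finding conditional instruments for causal inference. In \emph{Proceedings of the 24th International Joint Conference on Artificial Intelligence}.

\bibitem[van Ommen and Mooij(2017)]{OM17}
van Ommen, T. and Mooij, J.~M. (2017). Algebraic equivalence of linear structural equation models. In \emph{Proceedings of the 33rd Conference on Uncertainty in Artificial Intelligence}. arXiv:1807.03527.

\bibitem[Verma and Pearl(1990)]{VP90}
Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In \emph{Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence}.

\end{thebibliography}

\end{document}
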